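# Projection into Counting Aggregates: How Many Variables Does a Bound Cost?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection lowers the number of variables per rule in an answer set program, but it does not separate the variables counted by an aggregate. We ask how many variables a count aggregate with a constant lower bound $b$ needs. Let $k$ be one more than the treewidth of its condition. If all its local variables are counted, the aggregate can be replaced by aggregate-free rules with $\max\{k,b\}$ variables besides the global ones. If some are existentially quantified and $b\ge2$, then $k+\lceil\log_2 b\rceil-1$ variables suffice with aggregates over one variable. The maximum of this number and $b$ suffices without aggregates. These rewritings give conservative extensions of every program, including programs with recursion through the aggregate. We prove lower bounds for nondisjunctive, function-free programs that have no order on the constants and preserve the number of answer sets. The first bound is optimal for every aggregate without global variables whose condition consists of atoms with distinct predicates and distinct variable arguments. The other two are attained whenever $k\ge\max\{2,\lceil\log_2b\rceil\}$.

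## 1 Introduction

Answer set programming (ASP) systems ground a program before they solve it, and the grounding can be exponential in the number of variables per rule. Systems LPOPT (Bichler et al. 2016) and PROJECTOR (Hippen and Lierler 2019) therefore split rules with the help of auxiliary predicates. This technique is called projection. It is justified by showing that the new program is a conservative extension of the old one: dropping the auxiliary atoms is a one-to-one correspondence between their answer sets (Harrison and Lierler 2016).

Lierler (2019) studied such rewritings for the language RASPL-1, which has count aggregates with constant bounds. Theorem 9 of that paper justifies projecting variables that occur *outside* aggregates. Theorem 2 removes an aggregate with bound $b$ by making $b$ copies of its condition, so that $m$ counted variables become $bm$ variables. Together these results suggest a question: *can projection be carried into an aggregate, and how many variables does the bound then cost?*

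We show that the number of counted variables is irrelevant. Let $k$ be one more than the treewidth of the condition of the aggregate. Call a local variable *hidden* if it is existentially quantified rather than counted, and let

$$\lambda(b)=\max\{0,\lceil\log_2 b\rceil-1\}.$$

The following numbers of variables per rule suffice, in addition to the global variables of the aggregate.

| | aggregates over one variable allowed | no aggregates allowed |
|---|---|---|
| no hidden variables | $k$ | $\max\{k,b\}$ |
| hidden variables | $k+\lambda(b)$ | $\max\{k+\lambda(b),\,b\}$ |

The rewritings are correct within every program. Our lower bounds concern nondisjunctive, function-free rewritings that preserve the number of answer sets and have no order on the constants. For these, the first row is optimal for every *plain* aggregate: one without global variables whose condition consists of atoms with distinct predicates and distinct variable arguments. The second row is attained whenever $b\ge 2$ and $k\ge\max\{2,\lceil\log_2b\rceil\}$. For each fixed $k$, we also determine the optimum with aggregates for every plain aggregate, up to a constant factor.

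Rule decomposition by treewidth is due to Morak and Woltran (2012). Bichler et al. (2016) extend it to the conditions of aggregates, but keep all counted variables in one rule. Dvořák (2010) showed that homomorphisms from a graph of treewidth $k-1$ can be counted in $k$-variable counting logic. The upper left entry of the table is his recursion written as a program.

The closest results on hidden variables come from database theory. Göbel et al. (2024) determined the number of variables needed to count the answers to a conjunctive query on graphs *exactly*. That number is unbounded already for $k=2$. Bonifati et al. (2022) showed that counting *up to a threshold* takes time governed by treewidth alone. Their algorithm retains a bounded number of arbitrarily chosen witnesses, and a program with a unique answer set cannot make such choices on a symmetric instance. Our results measure the cost of doing without them. To our knowledge, the other three entries of the table and the logarithmic lower bounds are new.

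**Paper Outline.** Section 2 presents a running example, and Section 3 contains the preliminaries. Section 4 is devoted to the rewritings. Section 5 states the lower bounds and a byproduct for counting logic. The proofs are in the Appendix.

## 2 Running Example and Claims

Let $tr_i(S,A,S')$ say that at step $i$ action $A$ may lead from state $S$ to state $S'$. Let $\mathit{Path}$ abbreviate

$$tr_1(S_0,A_1,S_1),\ \dots,\ tr_n(S_{n-1},A_n,S_n).$$

Consider the aggregates

$$8\le\#count\{S_0,A_1,S_1,\dots,A_n,S_n:\mathit{Path}\},\tag{1}$$

$$8\le\#count\{A_1,\dots,A_n:\exists S_0\dots S_n\ \mathit{Path}\}.\tag{2}$$

The first says that there are at least eight histories. The second says that there are at least eight executable action sequences. Copying the condition of (1) yields a rule with $8(2n+1)$ variables. We establish the following *Claims* for all $n\ge1$.

1. Aggregate (1) can be rewritten with 3 variables per rule, and with 8 if no aggregates may remain.
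2. Aggregate (2) can be rewritten with 5 variables per rule, and with 8 if no aggregates may remain.
3. For the class of rewritings defined in Section 5, both numbers in Claim 1 and the number 8 in Claim 2 are optimal.
4. If the bound in (2) is replaced by $b\ge2$ and $n\ge\log_2b$, the optimum for that class, with aggregates allowed, is $\Theta(\log b)$.

## 3 Preliminaries

### 3.1 Review: Programs and Stable Models

We use finite programs in RASPL-1 (Lee et al. 2008), extended with hidden variables. A *literal* is an atom or an equality, possibly preceded by *not*. An *aggregate* is an expression

$$b\le\#count\{\mathbf x:\exists\mathbf z\,F\},\tag{3}$$

where $b$ is a positive integer and the *condition* $F$ is a list of literals. The variables in the nonempty list $\mathbf x$ are *counted*, those in $\mathbf z$ are *hidden*, and both kinds are *local*. The remaining variables $\mathbf y$ of $F$ are *global*, and $g$ denotes their number. In RASPL-1 proper, $\mathbf z$ is empty, and hiding is achieved by naming $\exists\mathbf z\,F$ with an auxiliary predicate.

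A *body* is a list of literals and of aggregates possibly preceded by *not*. A *rule* has the form $a_1\mid\dots\mid a_l\leftarrow\mathit{Body}$ with $l\ge0$, or is a choice rule $\{a\}\leftarrow\mathit{Body}$. A program is *nondisjunctive* if $l\le1$ in all its rules.

Fix a universe and the values of the function symbols, and identify an interpretation with its set $T$ of true atoms. For $H\subseteq T$, the pair $(H,T)$ satisfies

- an atom if the atom belongs to $H$, and an equality if it is true;
- $\mathit{not}\ e$ if $(T,T)$ does not satisfy $e$;
- aggregate (3) if it has at least $b$ answers.

Here an *answer* is a tuple of values of $\mathbf x$ such that $(H,T)$ satisfies $F$ for some values of $\mathbf z$. Satisfaction of bodies is monotone in $H$.

Call $H$ *$T$-closed* under a program if it contains a head atom of every rule instance whose body is satisfied by $(H,T)$. For a choice rule this is required only if the head atom belongs to $T$. The set $T$ is a *stable model* if it is $T$-closed and no proper subset of it is. This spells out the operator SM (Ferraris et al. 2011) with all predicates intensional. *Answer sets* are the Herbrand stable models.

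### 3.2 Width

The *width* of a rule is the number of its global variables plus the largest number of local variables in one of its aggregates. The width of a program is the largest width of its rules.

The *graph* of an aggregate has the local variables as vertices. Two of them are adjacent if they occur in a common literal. A *tree decomposition* of a graph assigns a set of vertices, called a bag, to each node of a tree. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree.

For an aggregate $E$, let $k(E)$, or simply $k$, be the least number such that its graph has a tree decomposition with bags of size at most $k$. Thus $k$ is the treewidth plus one. For (1) and (2) we have $k=3$.

### 3.3 Definitions of Aggregates

A *definition* is a nonrecursive program $\Delta$ in which each head is a single atom with a fresh predicate, and fresh predicates do not occur under *not*. For sets $H\subseteq T$ without fresh atoms, let $\Delta(H,T)$ be the least set of fresh atoms closed under $\Delta$. Here the other atoms are evaluated in $H$, and negated expressions in $T$.

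We say that $\Delta$ *defines* aggregate $E$ by the atom $q(\mathbf y)$ if, for every universe, all $H\subseteq T$ and all values $\mathbf a$ of $\mathbf y$,

$$q(\mathbf a)\in\Delta(H,T)\quad\text{iff}\quad(H,T)\text{ satisfies }E\text{ at }\mathbf a.$$

We need the following form of the Lemma on Explicit Definitions (Ferraris 2005; Lierler 2019).

**Lemma 1.** *Let $\Delta$ define $E$ by $q(\mathbf y)$, and let $\Pi$ be a program without the fresh predicates of $\Delta$. Construct $\Pi'$ by replacing occurrences of $E$ in $\Pi$, negated or not, with $q(\mathbf y)$ and adding $\Delta$. Over any fixed universe, $T\mapsto T\cup\Delta(T,T)$ is a one-to-one correspondence between the stable models of $\Pi$ and those of $\Pi'$.*

Our definitions contain the same function symbols and object constants as $E$, so $\Pi'$ is a conservative extension of $\Pi$. As with ordinary projection, a grounder may require domain atoms to make the new rules safe. Such atoms do not affect the width.

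## 4 Rewritings

### 4.1 Three Operations

A *counter* $f(\mathbf v)$ is a function of $(H,T)$ and of the values of $\mathbf v$, with values in a finite set $\{0,\dots,d\}$. It is *defined* by predicates $f^1,\dots,f^d$ if $f^j(\mathbf a)\in\Delta(H,T)$ exactly when $f(\mathbf a)\ge j$. A relation is a counter with $d=1$. Within constructions, we allow conditions to contain unnegated atoms that have already been defined.

**Lemma 2.** *The following counters can be defined by additional rules of at most the stated width.*

*(a) Projection. Let $F$ be a list of literals with variables among $\mathbf w,\mathbf u$. Suppose that its graph on $\mathbf u$ has a tree decomposition with bags of size at most $k$, one of which contains $\mathbf v$. The relation on $\mathbf w,\mathbf v$ obtained by existentially quantifying the rest of $\mathbf u$ has width $|\mathbf w|+k$, without aggregates.*

*(b) Combination. A nondecreasing function of finitely many defined counters with variables among $\mathbf v$ has width $|\mathbf v|$, without aggregates.*

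*(c) Summation. For a defined counter $f(\mathbf v,X)$ and $d\ge1$, the counter $\min\{d,\sum_a f(\mathbf v,a)\}$ has width $|\mathbf v|+1$ with aggregates over one variable. It has width $|\mathbf v|+d$ without aggregates.*

Part (b) covers only nondecreasing functions. This keeps fresh predicates out of the scope of *not*, so that Lemma 1 applies even when the aggregate lies on a positive cycle.

### 4.2 Aggregates without Hidden Variables

**Theorem 1.** *Every aggregate (3) without hidden variables has*

*(i) a definition of width at most $g+k$ in which every aggregate has one local variable;*

*(ii) an aggregate-free definition of width at most $g+\max\{k,b\}$.*

Claim 1 follows. Applying Lemma 2(c) directly would give $g+k+b-1$ in part (ii), since we would hold $k-1$ variables of a bag while listing $b$ values of the last one. The next lemma avoids this sum.

Let $R$ be a set of pairs $(\alpha,a)$, where $\alpha$ assigns values to a finite set $S$ of variables. For $J\subseteq S$, let $n_J(\alpha)$ be the number of values $a$ such that $(\alpha',a)\in R$ for some $\alpha'$ that agrees with $\alpha$ on $J$. We would like to know $n_S(\alpha)$. We use instead

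$$\mathit{est}_R(\alpha)=\max\{i\in\{0,\dots,b\}: n_J(\alpha)\ge i\text{ for all }J\subseteq S\text{ with }|J|\le b-i\}.$$

Each test in this expression holds $|J|$ variables and lists $i$ values, where $|J|+i\le b$.

**Lemma 3.** *We have $\mathit{est}_R(\alpha)\ge\min\{b,n_S(\alpha)\}$, with equality if $|R|<b$.*

We apply the lemma only to tuples that extend to answers. An overestimate can then occur only when the aggregate is true anyway. The proof uses the familiar fact that a few tuples are separated by a few coordinates (cf. Bondy 1972).

### 4.3 Aggregates with Hidden Variables

Different histories may have the same actions, so aggregate (2) cannot be evaluated by adding up over the values of the states. Making the counted variables global one after another would work, but would cost a variable each time. We make a variable global only when the bound can be halved.

For a set $C$ of $m$-tuples, $m\ge1$, let $C_a=\{\mathbf s:(a,\mathbf s)\in C\}$. Given $b\ge2$, put $h=\lceil b/2\rceil$ and call $a$ *heavy* if $|C_a|\ge h$. Let $C^+$ be the union of the sets $C_a$ over all heavy $a$.

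**Lemma 4.**

$$\min\{b,|C|\}=\min\Big\{b,\ \sum_a\min\{h,|C_a|\}+\max\big\{0,\ \min\{b,|C^+|\}-h\big\}\Big\}.$$

In the terms $\min\{h,|C_a|\}$, the first counted variable has become global and the bound is halved. In the term with $C^+$ the bound is unchanged, but the first variable has become *hidden*, which costs nothing.

**Theorem 2.** *Every aggregate (3) has*

*(i) a definition of width at most $g+k+\lambda(b)$ in which every aggregate has one local variable;*

*(ii) an aggregate-free definition of width at most $g+\max\{k+\lambda(b),b\}$.*

For aggregate (2), the bound passes through $8,4,2,1$. The first two steps cost one variable each. The last is free, because the variable concerned already lies in a bag. This gives Claim 2.

## 5 Lower Bounds

### 5.1 Optimality of the Rewritings

Call an aggregate $E$ *plain* if

- it has no global variables, and each local variable occurs in its condition;
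- its condition consists of unnegated atoms with distinct predicates, other than equality;
- the arguments of each atom form a nonempty list of distinct variables.

Aggregates (1) and (2) are plain.

An *instance* consists of a finite nonempty set $U$ of object constants, the facts $\mathit{dom}(a)$ for $a\in U$, and any facts over $U$ with the predicates of $E$. A program $\Pi$ *tests* $E$ if

1. $\Pi$ is nondisjunctive and has no function symbols of positive arity;
2. for every instance $I$ whose constants do not occur in $\Pi$, program $\Pi\cup I$ has exactly one answer set, and this set contains the atom $q$ iff $I$ satisfies $E$.

Condition 2 holds whenever $\Pi\cup I$ is a conservative extension of $\{q\leftarrow E\}\cup I$ for all $I$. The program may use recursion, negation, choice rules, denials, equality and auxiliary predicates of any arity.

Let $W(E)$ be the least width of a program that tests $E$, and $W^\circ(E)$ the least width of an aggregate-free one. By Lemma 1, the definitions from Section 4 test $E$.

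**Theorem 3.** *Every plain aggregate $E$ satisfies $W(E)\ge k$ and $W^\circ(E)\ge\max\{k,b\}$. If $E$ has no hidden variables, both are equalities.*

This gives Claim 3. The next theorem shows that the logarithmic term in Theorem 2 cannot be lowered even by one.

**Theorem 4.** *Let $b\ge2$ and $k\ge\max\{2,\lceil\log_2b\rceil\}$. There is a plain aggregate $E$ with binary predicates, bound $b$ and $k(E)=k$ such that*

$$W(E)=k+\lceil\log_2b\rceil-1,\qquad W^\circ(E)=\max\{k+\lceil\log_2b\rceil-1,\ b\}.$$

We can also say which aggregates incur a logarithmic cost. Consider the connected components of the subgraph induced by the hidden variables. Let $s$ be the largest number of counted variables adjacent to one component, with $s=0$ if there are no hidden variables. This is a variant of the star size of Durand and Mengel (2013).

**Theorem 5.** *There is a constant $\varepsilon>0$ such that every plain aggregate $E$ satisfies*

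$$\max\{k,\ \varepsilon\min\{s,\log_2b\}\}\ \le\ W(E)\ \le\ \min\{k(s+1),\ k+\lambda(b)\}.$$

For fixed $k$, therefore, $W(E)=\Theta(1+\min\{s,\log b\})$. Aggregate (2) has $s=n$, which gives Claim 4.

The lower bounds carry over to disjunctive programs whose disjunctions can all be removed by shifting (Lierler 2019, Theorem 4), because shifting preserves width.

They do depend on the absence of an order. Given a linear order on $U$, we can define by projection the values that occur in each position of an answer. If some position has $b$ values, the aggregate holds. Otherwise, rules of width 2 with aggregates and negation give the rank of each value, and projection decides which tuples of ranks belong to answers. Width $\max\{k,2\}$ then suffices for a test. A program could also guess the order, but this would multiply its answer sets. The logarithmic term is thus a cost of the one-to-one correspondence.

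### 5.2 A Byproduct for Counting Logic

Let $\mathsf C^\ell$ be first-order logic with counting quantifiers and $\ell$ variables. The treewidth of a conjunctive query is that of the graph on all its variables.

**Corollary 1.** *Let $\ell>w\ge1$, and let two finite relational structures satisfy the same $\mathsf C^\ell$ sentences. For every conjunctive query of treewidth at most $w$, its numbers of answers in the two structures are either equal or both at least $2^{\ell-w}$. If $\ell\le2w$, the numbers $2^{\ell-w}$ and $2^{\ell-w+1}$ occur for some such query and pair of structures.*

Göbel et al. (2024) characterize when the two numbers must be equal. Corollary 1 says how large they must be when they differ.

## 6 Conclusions

Projection can be carried into count aggregates within any program. The cost of a bound $b$ is then independent of the number of counted variables. With aggregates over one variable, the bound costs nothing if no variable is hidden, and at most $\lambda(b)$ variables otherwise. Removing aggregates altogether requires raising the resulting number only to $b$. For nondisjunctive, function-free tests without an order, these bounds are optimal in the cases stated in Theorems 3 and 4.

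For $k<\lceil\log_2b\rceil$ we have determined the worst case of $W(E)$ only up to a constant factor. We prove no lower bounds for programs with head cycles. We have also minimized variables rather than rules, and the constructions may produce many rules. Their effect on actual grounders remains to be measured.

## Appendix: Proofs

### A.1 Proofs for Section 3

**Proof of Lemma 1.** Let $T$ contain no fresh atoms, and put $A=\Delta(T,T)$.

Suppose that $T\cup B$ is a stable model of $\Pi'$, where $B$ consists of fresh atoms. Closure under $\Delta$ gives $A\subseteq B$. The set $T\cup A$ is $(T\cup B)$-closed. For the rules of $\Delta$ this follows from the choice of $A$. For the other rules it follows because bodies are monotone and heads are not fresh. Hence $B=A$.

Let $T'=T\cup A$. The literal $\mathit{not}\ q(\mathbf a)$ has the same value in $T'$ as $\mathit{not}\ E$ at $\mathbf a$ has in $T$. So for $H\subseteq T$ and $B\subseteq A$:

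- If $H$ is $T$-closed under $\Pi$, then $H\cup\Delta(H,T)$ is a $T'$-closed subset of $T'$ under $\Pi'$.
- If $H\cup B$ is $T'$-closed under $\Pi'$, then $B\supseteq\Delta(H,T)$, and by monotonicity $H$ is $T$-closed under $\Pi$.

In the second case, $H=T$ forces $B=A$. Thus $T$ is closed iff $T'$ is, and $T$ has a closed proper subset iff $T'$ has. ∎

### A.2 Proofs for Section 4

All infinite cardinalities are treated as $\infty$.

**Proof of Lemma 2.** (a) Root the tree at a bag containing $\mathbf v$. Assign each literal to a node whose bag contains its variables from $\mathbf u$. Such a node exists because these variables form a clique. Let $\mathbf v_t$ be the intersection of the bag of $t$ with that of its parent, and let $\mathbf v_t=\mathbf v$ at the root.

For each node $t$, write a rule with head $p_t(\mathbf w,\mathbf v_t)$. Its body consists of the literals assigned to $t$ and the atoms $p_{t'}(\mathbf w,\mathbf v_{t'})$ for the children $t'$ of $t$. By induction, $p_t$ is derived exactly for the values that extend to an assignment satisfying all literals in the subtree of $t$.

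(b) Let the counter be $f=\Phi(f_1,\dots,f_n)$. For every tuple $(j_1,\dots,j_n)$ of possible values and every $1\le j\le\Phi(j_1,\dots,j_n)$, write a rule with head $f^j(\mathbf v)$. Its body consists of the atoms $f_i^{j_i}$ with $j_i>0$, each with its own arguments. These rules are correct because $\Phi$ is nondecreasing.

(c) For a relation $p$, the statement that $p(\mathbf v,X)$ holds for at least $i$ values, where $i\le d$, is expressed by either of the bodies

$$i\le\#count\{X:p(\mathbf v,X)\},$$

$$p(\mathbf v,X_1),\dots,p(\mathbf v,X_i),\ X_j\ne X_{j'}\quad(1\le j<j'\le i).$$

For a general counter, apply this to each $f^j$ and use (b) with the identity

$$\sum_af(\mathbf v,a)=\sum_{j\ge1}|\{a:f(\mathbf v,a)\ge j\}|.\qquad∎$$

**Proof of Lemma 3.** The inequality holds because $n_J(\alpha)\ge n_S(\alpha)$ for all $J$.

Suppose that $i=\mathit{est}_R(\alpha)>n_S(\alpha)$. Call a pair $(\alpha',a)\in R$ *foreign* if $\alpha'\ne\alpha$. Select $b-i$ foreign pairs, or all of them if there are fewer. For each selected pair choose a variable on which it differs from $\alpha$, and let $J$ be the set of chosen variables.

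Since $|J|\le b-i$, we have $n_J(\alpha)\ge i>n_S(\alpha)$. Hence some foreign pair agrees with $\alpha$ on $J$. That pair was not selected, so exactly $b-i$ pairs were selected. Besides these, $R$ contains at least $i$ pairs that agree with $\alpha$ on $J$. Thus $|R|\ge b$. ∎

**Proof of Theorem 1.** All predicates carry the global variables as extra arguments, which we suppress. Let $N$ be the number of answers.

Take a tree decomposition with bags of size at most $k$, and add a root with an empty bag. Merge into its parent each node whose bag is contained in the parent's bag, and insert intermediate nodes where needed. We may then assume that each nonroot node $t$ has a bag $S_t\cup\{X_t\}$, where $S_t$ is contained in the parent's bag and $X_t$ is not in it. Each local variable is $X_t$ for exactly one $t$.

For an assignment $\beta$ to the bag of $t$, let $e_t(\beta)$ be 1 if $\beta$ extends to an answer, and 0 otherwise. By Lemma 2(a), $e_t$ has an aggregate-free definition of width $g+k$.

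Let $w_t(\beta)$ be the number of distinct restrictions of the answers extending $\beta$ to the variables $X_u$ with $u$ strictly below $t$. At the root this number is $N$. We claim that

$$w_t(\beta)=e_t(\beta)\prod_{t'\text{ child of }t}\ \sum_a w_{t'}(\beta|_{S_{t'}},a),\tag{4}$$

where $0\cdot\infty=0$.

Indeed, let $V_{t'}$ consist of the variables $X_u$ for $u$ in the subtree of $t'$. A literal containing a variable of $V_{t'}$ has all its local variables in $V_{t'}\cup S_{t'}$. So if two answers agree on $S_{t'}$, replacing the part of one on $V_{t'}$ by that of the other gives an answer. When $e_t(\beta)=1$, the parts on the different sets $V_{t'}$ can therefore be chosen independently. This proves (4).

(i) Truncating all terms of (4) at $b$ does not change the truncated result. Since $|S_{t'}|\le k-1$, Lemma 2(b,c) defines $\min\{b,w_t\}$ with width $g+k$, from the leaves upward.

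(ii) Let $R$ be a defined relation on $S_t\cup\{X_t\}$. We first define $\mathit{est}_R$ without aggregates. For each $J\subseteq S_t$ with $|J|<b$, project $R$ onto $J\cup\{X_t\}$, with width $g+k$. Then define $\min\{b-|J|,n_J\}$ by Lemma 2(c), with width $g+|J|+(b-|J|)=g+b$. The estimate is a nondecreasing function of these counters, so Lemma 2(b) applies.

Now define, from the leaves upward,

$$w'_t(\beta)=\min\Big\{b,\ e_t(\beta)\prod_{t'}\sum_{j=1}^b\mathit{est}_{R_{t',j}}(\beta|_{S_{t'}})\Big\},$$

where $R_{t',j}=\{(\alpha,a):w'_{t'}(\alpha,a)\ge j\}$. The width is at most $g+\max\{k,b\}$.

By (4), Lemma 3 and induction, $w'_t\ge\min\{b,w_t\}$. Every member of $R_{t',j}$ extends to an answer, so $|R_{t',j}|\le N$. If $N<b$, all estimates are therefore exact, and the same induction gives $w'_t=\min\{b,w_t\}$. Hence $w'$ equals $b$ at the root iff $N\ge b$. ∎

**Proof of Lemma 4.** If no value is heavy, then $C^+$ is empty and the sum is $|C|$. If at least two values are heavy, both $|C|$ and the sum are at least $2h\ge b$.

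If exactly one value is heavy, then $|C^+|\ge h$ and

$$|C|=\sum_a\min\{h,|C_a|\}+|C^+|-h.$$

This gives the identity when $|C^+|\le b$. When $|C^+|>b$, both sides equal $b$, because the sum is at least $h$. ∎

**Proof of Theorem 2.** Let $C$ be the set of answers, and let $k\ge1$ be any upper bound on the bag size of a tree decomposition. We define the counter $\min\{b,|C|\}$ within the stated widths by induction on the number $m$ of counted variables. The induction covers all $g$ and $b$ and includes $m=0$.

If $m=0$ or $b=1$, the counter says that $F$ has a satisfying assignment. Lemma 2(a) defines it with width $g+k$. Otherwise, let $X$ be the first counted variable and $h=\lceil b/2\rceil$.

*Step 1.* We define $f(\mathbf y,X)=\min\{h,|C_X|\}$. If $b=2$, this relation is a projection onto $X$, and Lemma 2(a) gives width $g+k$.

If $b\ge3$, regard $X$ as global and apply the induction hypothesis with bound $h$. We have $\lambda(h)=\lambda(b)-1$ and $h+1\le b$. The two resulting widths are at most

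$$(g+1)+k+\lambda(h)=g+k+\lambda(b),$$

$$(g+1)+\max\{k+\lambda(h),h\}\le g+\max\{k+\lambda(b),b\}.$$

*Step 2.* Add the atom $f^h(\mathbf y,X)$ to the condition and make $X$ hidden. The resulting set of answers is $C^+$. The graph is unchanged, since the new atom has one local variable. There are $m-1$ counted variables, so the induction hypothesis defines $\min\{b,|C^+|\}$ within the stated widths.

*Step 3.* Lemma 2(c) defines $\min\{b,\sum_af(\mathbf y,a)\}$ with width $g+1$, or with width $g+b$ without aggregates. By Lemma 4, $\min\{b,|C|\}$ is a nondecreasing function of this counter and the one from Step 2. Lemma 2(b) completes the definition. ∎

### A.3 Transferring a Unique Answer Set

Let $I,I'$ be instances with sets of constants $U,U'$. An *$\ell$-link* between them is a nonempty family $\mathcal F$ of partial injections from $U$ to $U'$, each of size at most $\ell$, with the following properties.

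- **(L1)** $\mathcal F$ is closed under restriction, and its members are partial isomorphisms from $I$ to $I'$.
- **(L2)** If $\varphi,\psi\in\mathcal F$ have the same range, then $\psi^{-1}\varphi$ extends to an automorphism of $I$.
- **(L3)** If $\varphi\in\mathcal F$ and $|\varphi|<\ell$, then every element of $U$ is in the domain, and every element of $U'$ is in the range, of some extension of $\varphi$ in $\mathcal F$.

The link is *bijective* if for every $\varphi\in\mathcal F$ with $|\varphi|<\ell$ there is a bijection $\pi:U\to U'$ such that $\varphi\cup\{(a,\pi(a))\}\in\mathcal F$ for all $a\in U$. This implies (L3).

The next lemma combines a pebble game with the invariance of implicitly defined relations. For the latter theme, see Dawar et al. (1995).

**Lemma 5.** *Let $\Pi$ test $E$ and have width at most $\ell$. Let $I,I'$ have an $\ell$-link, which is bijective if $\Pi$ contains aggregates. Then $I$ satisfies $E$ iff $I'$ does.*

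**Proof.** By Lemma 1, we can remove hidden variables from the aggregates of $\Pi$ by naming their conditions. This does not increase the width. Rename the constants of the instances apart from the set $D$ of constants of $\Pi$, and extend all maps by the identity on $D$.

Let $T$ be the answer set of $\Pi\cup I$. Automorphisms of $I$ permute answer sets, so $T$ is invariant under them.

For an invariant set $S$ of atoms, let $S^\sharp$ consist of

- the atoms $\varphi(A)$, where $A\in S$ and $\varphi\in\mathcal F$ is defined on the arguments of $A$;
- the facts of $I'$ that mention more than $\ell$ distinct constants.

Whenever $\varphi\in\mathcal F$ is defined on the arguments of $A$,

$$A\in S\quad\text{iff}\quad\varphi(A)\in S^\sharp.\tag{5}$$

For the direction from right to left, write $\varphi(A)=\psi(A_1)$ with $A_1\in S$. Restrict the two maps to the arguments of these atoms. By (L2), an automorphism takes $A$ to $A_1$, so $A\in S$. Also, (L1) and (L3) give $I^\sharp=I'$.

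Let $\theta$ assign values to the global variables of a rule, and let $\varphi\in\mathcal F$ have as its domain the values of $\theta$ in $U$. By (L3), such a $\varphi$ exists for every $\theta$, and every assignment over $U'\cup D$ has the form $\varphi\theta$. For invariant $H\subseteq T$, we claim that

$$(H,T)\text{ satisfies the body at }\theta\quad\text{iff}\quad(H^\sharp,T^\sharp)\text{ satisfies it at }\varphi\theta.\tag{6}$$

For literals this follows from (5) and injectivity. For an aggregate with $n$ local variables we have $|\varphi|+n\le\ell$. Applying the bijective property $n$ times gives a bijection from $(U\cup D)^n$ to $(U'\cup D)^n$ under which each tuple is mapped by some extension of $\varphi$ in $\mathcal F$. By (5), this bijection matches the answers. The case $H=T$ covers negated aggregates. This proves (6).

By (5) and (6), $T^\sharp$ is $T^\sharp$-closed under $\Pi\cup I'$. It remains to show minimality.

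Put $H_0=I$. Obtain $H_{j+1}$ by adding to $H_j$ the heads of the rule instances whose bodies are satisfied by $(H_j,T)$. For a choice rule, add the head only if it is in $T$. As $\Pi$ is nondisjunctive, the union of these invariant sets is the least $T$-closed set, which is $T$. Define $H'_j$ in the same way from $I'$ and $T^\sharp$.

By (L1) and (L3), any member of $\mathcal F$ defined on the head of a rule instance can be restricted to that head and then extended to the whole assignment. So (5), (6) and induction give $H'_j=H_j^\sharp$. Hence $T^\sharp$ is the least $T^\sharp$-closed set, and thus the answer set of $\Pi\cup I'$. By (5), it contains $q$ iff $T$ does. ∎

### A.4 Parity Instances

We use the construction of Cai et al. (1992). Its analysis through treewidth follows Atserias et al. (2007) and Dawar and Richerby (2007). All vectors and sums in this subsection are over $\mathbb F_2$.

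Let $\Gamma$ be a finite hypergraph with nonempty, possibly repeated hyperedges. Paths and treewidth refer to the graph in which two vertices are adjacent if they share a hyperedge.

For a vertex $v$, the *class* $U_v$ has one element for each vector $a$ that is indexed by the hyperedges containing $v$ and has sum 0. We may also take several copies of each vector. Different classes are disjoint, and the class of a vertex in no hyperedge has a single vector. For a vector $c$ indexed by all hyperedges, put

$$R^c_e=\Big\{(a_v)_{v\in e}\in\prod_{v\in e}U_v:\ \sum_{v\in e}a_v(e)=c(e)\Big\}.$$

A *translation* $\tau$ chooses a vector $\tau_v$ of sum 0 for each $v$, and acts on $U_v$ by adding $\tau_v$ within each copy. Put $\partial\tau(e)=\sum_{v\in e}\tau_v(e)$. Then $\tau$ maps $R^0_e$ onto $R^{\partial\tau}_e$. Write $1_e$ for the unit vector at $e$. We need two facts.

**(P1)** *If $e,e'$ meet a connected vertex set $K$, some translation that vanishes outside $K$ has $\partial\tau=1_e+1_{e'}$.* Take hyperedges $e=e_0,\dots,e_n=e'$ such that $e_{i-1}$ and $e_i$ share a vertex $v_i\in K$. Add $1_{e_{i-1}}+1_{e_i}$ to $\tau_{v_i}$ for each $i$.

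**(P2)** *If one element can be chosen from each class so that all $R^c_e$ hold, then $c$ has sum 0. The converse holds for connected $\Gamma$.* Such a choice amounts to a translation with $\partial\tau=c$. The sum of $\partial\tau$ is always 0, and the converse follows from (P1).

A *scheme* over $\Gamma$ describes each predicate of $E$ by a Boolean combination of conditions of three kinds:

- two arguments are equal;
- an argument lies in $U_v$;
- some of the arguments form a tuple in $R^c_e$.

For each $c$, a scheme yields an instance $I^c$ on the union of the classes.

**Lemma 6.** *If $\Gamma$ has treewidth at least $\ell\ge1$, there is a unit vector $c$ such that, for every scheme, $I^0$ and $I^c$ have a bijective $\ell$-link.*

**Proof.** We use the following theorem of Seymour and Thomas (1993). In a graph of treewidth at least $\ell$, one can assign to each set $P$ of at most $\ell$ vertices a component $\kappa(P)$ of the graph without $P$, so that $P\subseteq Q$ implies $\kappa(Q)\subseteq\kappa(P)$.

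Since $\ell\ge1$, the component $\kappa(\emptyset)$ is not a single vertex. Hence every $\kappa(P)$ meets a hyperedge. Let $c=1_{e_0}$, where $e_0$ meets $\kappa(\emptyset)$.

Call $\tau$ *$P$-good* if $\partial\tau+c=1_e$ for some $e$ meeting $\kappa(P)$. The zero translation is $\emptyset$-good. By (P1), we can change a $P$-good translation outside $P$ so that $e$ becomes any prescribed hyperedge meeting $\kappa(P)$. In particular, we can make it $Q$-good for any $Q\supseteq P$ with $|Q|\le\ell$.

Let $\mathcal F$ consist of the restrictions of $P$-good translations to sets of at most $\ell$ elements, where $P$ is the set of vertices whose classes meet the domain.

(L1) A $P$-good translation is good for every subset of $P$. It preserves equality and classes. It also maps $R^0_e$ onto $R^c_e$ for every $e\subseteq P$, since the exceptional hyperedge has a vertex outside $P$.

(L2) Two members with the same range have the same $P$. We can choose translations $\tau,\tau'$ that induce them and have the same exceptional hyperedge. Then $\partial(\tau+\tau')=0$, so $\tau+\tau'$ is the required automorphism of $I^0$.

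For bijectivity, let $\varphi$ be induced by $\tau$, with $|\varphi|<\ell$. For each vertex $v$, choose a $(P\cup\{v\})$-good translation that agrees with $\tau$ on $P$. Let $\pi$ act on $U_v$ as this translation does. ∎

### A.5 Proofs for Section 5

**Proof of Theorem 3.** The equalities follow from the inequalities and Theorem 1. Let $X$ be a counted variable.

We first show $W(E)\ge k$. Let the vertices of $\Gamma$ be the local variables, with one hyperedge for each atom of the condition. Take $b$ copies of each vector in $U_X$, and interpret the predicate of atom $e$ by $R^c_e$.

In $I^0$, the zero vectors give at least $b$ answers. For a unit vector $c$, instance $I^c$ has no answers by (P2). If $k\ge2$, Lemmas 5 and 6 exclude width $k-1$. If $k=1$, use instead the bijective 0-link consisting of the empty map.

We now show $W^\circ(E)\ge b$. Let $I_n$ have the constants $o,1,\dots,n$. Each predicate holds for the tuples that have a number in the position of $X$, if there is such a position, and $o$ elsewhere. Then $I_n$ has exactly $n$ answers.

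Consider the partial injections of size at most $b-1$ that send $o$ to $o$ and numbers to numbers. They form a $(b-1)$-link between $I_{b-1}$ and $I_b$. Lemma 5 excludes aggregate-free tests of width $b-1$. ∎

**Proof of Theorem 4.** Put $m=\lceil\log_2b\rceil$. The counted variables are $X_1,\dots,X_m$, and the hidden ones are $Y_1,\dots,Y_m,Z_1,\dots,Z_{k-1}$. The condition has one binary atom for each of the pairs

$$(Z_j,Z_{j'})\ \ (j<j'),\qquad(Z_j,Y_i),\qquad(Y_i,X_i).$$

The sets $\{Z_1,\dots,Z_{k-1},Y_i\}$ are cliques. Together with the sets $\{Y_i,X_i\}$ they are the bags of a tree decomposition, so $k(E)=k$. By Theorems 2 and 3, it suffices to prove $W(E)\ge k+m-1$.

Let $\Gamma$ consist of two copies of the graph of $E$ that share only the vertices $X_i$. Cloning hidden variables in this way is an idea of Göbel et al. (2024). Using just two copies keeps the number of answers small. Interpret each predicate by the union of the relations $R^c_e$ for the two copies of its edge.

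Each $X_i$ has degree 2 in $\Gamma$, so we can identify its class with $\mathbb F_2$. The hidden variables induce a connected graph, so any satisfying assignment puts them all in the same copy.

Fix $\mathbf a\in\mathbb F_2^m$ and one copy. Apply (P2) to the hidden part of that copy, regarding the edge $e=Y_iX_i$ as the hyperedge $\{Y_i\}$ with right-hand side $c(e)+a_i$. It shows that $\mathbf a$ has a witness in this copy iff

$$a_1+\dots+a_m=\sum_{e\text{ in this copy}}c(e).$$

For $c=0$, both copies admit the vectors of sum 0, and there are $2^{m-1}<b$ answers. For a unit vector $c$, the copies admit opposite sums, and there are $2^m\ge b$ answers.

Finally, contract each path formed by $X_i$ and the two copies of $Y_i$ to one vertex. In the resulting minor, the contracted vertices have degree $2k-2$ and the others have degree $k+m-2$. Since $k\ge m$, the minimum degree is $k+m-2$. Treewidth is at least the minimum degree of any minor, so Lemmas 5 and 6 exclude width $k+m-2$. ∎

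**Proof of Theorem 5.** The bounds $k$ and $k+\lambda(b)$ come from Theorems 3 and 2.

The bound $k(s+1)$ follows the usual argument for star size (Durand and Mengel 2013; Bonifati et al. 2022). For each component $K$ of hidden variables, let $N_K$ be its set of counted neighbours. Replace the atoms that meet $K$ by one atom $p_K(N_K)$, defined by Lemma 2(a) with width $s+k$.

In a tree decomposition, replace each variable of $K$ by the set $N_K$. The bags meeting $K$ form a subtree that meets the subtree of each member of $N_K$. So we obtain a tree decomposition for the new condition, with bags of size at most $k\max\{1,s\}$. No hidden variables remain, and Theorem 1(i) applies.

For the remaining lower bound, put $m=\min\{s,\lfloor\log_2b\rfloor\}$. If $m=0$ there is nothing to prove. Otherwise, $m\ge\frac12\min\{s,\log_2b\}$.

There is $\delta>0$ such that, for every $m\ge1$, some connected graph $G$ with $m$ edges has treewidth at least $\delta m$. Indeed, connected cubic expanders of all large even orders exist and have linear treewidth (see Grohe and Marx 2009), and pendant edges adjust the number of edges.

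Number the edges of $G$ from 1 to $m$. Obtain $\Gamma$ by subdividing edge $i$ with a vertex $x_i$ and adding isolated vertices $o,u_1,\dots,u_{b-2^m}$. We identify each isolated vertex with the one element of its class, and each class $U_{x_i}$ with $\mathbb F_2$. The treewidth of $\Gamma$ is at least that of $G$.

Let $r_i(a,z)$ hold in the following two cases:

- $a=z=u_j$ for some $j$;
- $a\in U_{x_i}$ and $z\in U_v$ for a vertex $v$ of $G$, and $(z,a)\in R^c_{vx_i}$ if $v$ is an endpoint of edge $i$.

We count the tuples $\mathbf a$ for which some $z$ satisfies all $r_i(a_i,z)$. The first case contributes $b-2^m$ tuples. A vector $\mathbf a\in\mathbb F_2^m$ has a witness in $U_v$ iff $\sum_{i\ni v}a_i=c_v$, where $c_v=\sum_{i\ni v}c(vx_i)$. Thus the vectors without a witness are the solutions of

$$\sum_{i\ni v}a_i=c_v+1\qquad\text{for all vertices }v\text{ of }G.$$

Since $G$ is connected, this system is solvable iff its right-hand sides have sum 0. That sum changes when $0$ is replaced by a unit vector $c$. So for one of these two vectors the count is $b$, and for the other it is smaller.

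It remains to realize this count by $E$. Choose a component $K$ of hidden variables with counted neighbours $X_1,\dots,X_m$. Let the predicate of an atom hold for an assignment to its variables iff

- the variables outside $K\cup\{X_1,\dots,X_m\}$ have value $o$;
- the variables of $K$ in the atom have a common value $z$;
- $r_i(a,z)$ holds whenever the atom contains both $X_i$, with value $a$, and a variable of $K$.

This is a scheme over $\Gamma$. As $K$ is connected, a satisfying assignment gives all of $K$ one value. As each $X_i$ is adjacent to $K$, the answers are exactly the tuples counted above, padded with $o$. Lemmas 5 and 6 give $W(E)>\delta m$, and we take $\varepsilon=\delta/2$. ∎

**Proof of Corollary 1.** Regard the query as the condition of an aggregate without global variables, so that $k\le w+1$. (A query without free variables is the case $m=0$ in the proof of Theorem 2.) For every $b\le2^{\ell-w}$ we have $k+\lambda(b)\le\ell$.

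Theorem 2(i) gives a nonrecursive definition of width at most $\ell$. Its fresh atoms have distinct variables as arguments, and each of its aggregates has one local variable. Unfolding it, with variable names permuted as needed, yields a $\mathsf C^\ell$ sentence saying that there are at least $b$ answers. This proves the first assertion.

For the second, use the construction in the proof of Theorem 4 with $k=w+1$ and $m=\ell-w+1\le k$. The two instances have $2^{\ell-w}$ and $2^{\ell-w+1}$ answers, and they have a bijective $\ell$-link. Such a link is a winning strategy in the bijective $\ell$-pebble game. The instances therefore satisfy the same $\mathsf C^\ell$ sentences (Hella 1996). ∎
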